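\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[2]{\medskip\noindent\textit{\underline{Step #1:} #2.}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Subgradient ensemble Kalman inversion:\\ premature collapse and a sharp inflation criterion}
\author{Claude}
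\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ensemble Kalman inversion for linear inverse problems with a convex, possibly non-smooth regularizer, in the form where every particle follows its own subgradient. We show that the ensemble can collapse at a point which is not a minimizer, and we determine exactly how much multiplicative covariance inflation rules this out. A non-increasing inflation rate $\alpha(t)\to0$ gives convergence for all convex regularizers and all non-degenerate initial ensembles if and only if $\int_0^\infty\alpha(t)^2\,\dd t=\infty$. Without inflation, convergence fails for an open set of initial ensembles in a denoising problem with $\ell_1$ and total variation penalties. Finally, we give an explicit discrete-time scheme that adapts the inflation to the observed progress. It converges linearly, at a rate that depends only on the dimension and the ensemble size, without smoothness, strong convexity or bounded subgradients.
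\end{abstract}

\section{Introduction}
Sparsity, sharp edges and hard constraints are among the most common forms of prior information in inverse problems. They lead to variational problems
\[
\min_{x\in\R^d}\ \Phi_R(x),\qquad \Phi_R(x):=\tfrac12\|Ax-y\|_\Gamma^2+R(x),
\]
with a convex but non-differentiable regularizer $R$. Ensemble Kalman inversion (EKI) approaches such problems with $J$ interacting particles and needs no adjoint of the forward map $A$. For smooth $R$, each particle descends $\Phi_R$, preconditioned by the empirical covariance $C$ of the ensemble.

Weissmann \cite{W26} recently extended EKI to non-smooth $R$ under the name subgradient EKI (SEKI). The direct extension, equation (10) of that paper, is the particle-wise system
\begin{equation}\label{eq:intro}
\dot x^{(j)}\in-C\,\partial\Phi_R(x^{(j)}),\qquad j=1,\dots,J.
\end{equation}
Because its covariance is hard to control, \cite{W26} sets \eqref{eq:intro} aside and analyzes a system in which $\partial R$ is evaluated only at the ensemble mean. That simplification has two costs. Constraints hold only for the mean, so the forward map may be evaluated at infeasible points. Moreover, the covariance evolves as if $R$ were absent, so the preconditioner learns nothing about the regularizer.

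In \eqref{eq:intro} all particles are feasible and the covariance adapts to $R$. For the same reason, a kink of $R$ can compress the ensemble far away from the solution. The usual remedy for a collapsing ensemble is inflation, which adds $\alpha(t)(x^{(j)}-\bar x)$ to the velocity. To obtain an exact minimizer one lets $\alpha(t)\to0$. We therefore ask:
\begin{center}
\textit{Does particle-wise SEKI minimize $\Phi_R$,\\ and if not, how much inflation does it need?}
\end{center}
The answer to the first question is no. The answer to the second is $\int_0^\infty\alpha^2\,\dd t=\infty$. The critical decay is thus $t^{-1/2}$, although quadratic problems need no inflation at all. The square has a geometric origin. An ensemble can be pressed against a curved constraint so that its length is of order $\alpha$ and its thickness of order $\alpha^2$. It then slides along the boundary with speed of order $\alpha^2$, and it covers only a finite distance if $\alpha$ is square integrable.

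\subsection{Related work}
EKI was formulated in \cite{ILS13}. Its gradient flow structure is studied in \cite{SS17}, and in \cite{CST20} with Tikhonov regularization. The convergence results of \cite{CT22,W22} allow nonlinear forward maps and use covariance inflation, but they rest on smoothness of the objective. Multiplicative inflation goes back to \cite{AA99}. For linear least-squares problems it yields geometric convergence of the mean at a rate independent of the conditioning; see \cite{CHMW26} and the references there. That analysis uses closed recursions for mean and covariance, which are unavailable for non-quadratic $R$.

Constraints and sparsity are imposed on individual particles in \cite{Albers19,SSW22}, and through a change of variables in \cite{Lee21}. Convergence under constraints is proved in \cite{CSW19,HW23} for systems with logarithmic barriers. In \cite{HW23} the barrier is evaluated at the mean, and the particle-wise version is stated but not analyzed. The closest work is \cite{W26}. For the mean-subgradient system it establishes well-posedness and states an averaged rate $\cO(\log k/k)$ after $k$ steps, assuming strong convexity and bounded subgradients.

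Several of our tools come from elsewhere. Our free energy, the average objective minus the log-determinant of $C$, is that of Gaussian particle flow in variational inference \cite{GPO21}. The inflation drift also appears as a correction term in affine invariant Langevin dynamics \cite{GNR20}. Tan and Chen \cite{TC26} use entropy to bound the covariance of the corresponding mean-field sampler from below. Those works concern a fixed temperature. Our counterexamples play the role that McKinnon's example \cite{McK98} plays for the Nelder--Mead method, and our criterion is of the same kind as Hajek's condition for simulated annealing \cite{Haj88}. The discrete-time analysis combines Shor's argument for normalized subgradient steps \cite{Shor85} with the path-following idea of interior point methods \cite{NN94}. Linear convergence for arbitrary convex functions is classical for the ellipsoid method \cite{GLS88}. We are not aware of such a result for an ensemble Kalman method.

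\subsection{Contributions}
\begin{itemize}
\item \textbf{A sharp inflation criterion.} The inflated particle-wise flow converges for all convex regularizers and all admissible initial ensembles if and only if $\alpha$ is not square integrable (Theorem~\ref{thm:main}).
\item \textbf{Stable failure without inflation.} For a strongly convex problem with $\ell_1$ and total variation penalties, \eqref{eq:intro} converges to a non-minimizer from an open set of initial ensembles (Theorem~\ref{thm:tv}).
\item \textbf{Linear convergence in discrete time.} An explicit, adjoint-free scheme that halves $\alpha$ whenever progress stalls needs a number of steps per halving of the error that is polynomial in $d$ and $J$ and independent of $A$, $\Gamma$, $y$ and $R$ (Theorem~\ref{thm:discrete}).
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:wp} supplies the existence and uniqueness result that we need. The criterion is proved in Section~\ref{sec:criterion} and the stable counterexample in Section~\ref{sec:tv}. Section~\ref{sec:discrete} treats discrete time, and Section~\ref{sec:conclusion} lists what remains open.

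\section{Mathematical setup}\label{sec:setup}
We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_C=\|C^{-1/2}x\|$ for $C\succ0$. Ensembles are denoted by $X=(x^{(j)})_{j=1}^J\in(\R^d)^J$. The space of ensembles carries the inner product and norm
\[
\langle X,Y\rangle:=\frac1J\sum_{j=1}^J\langle x^{(j)},y^{(j)}\rangle,\qquad |X|^2:=\langle X,X\rangle .
\]
Gradients and subdifferentials of functions of $X$ refer to this inner product. A $d\times d$ matrix acts on an ensemble particle by particle.

\subsection{Inverse problem}
Let $A\in\R^{K\times d}$, $y\in\R^K$ and $\Gamma\succ0$, and let $\Phi_R$ be as above. The following is assumed throughout.

\begin{assumption}\label{ass}
The function $R:\R^d\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $\Phi_R$ has bounded sublevel sets.
\end{assumption}

The last condition holds in particular if $A^\top\Gamma^{-1}A\succ0$, as in \cite{W26}. It implies that $\Phi_R$ grows at least linearly and attains its minimum $\Phi_*$. We fix a minimizer $x_*$.

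\subsection{Particle-wise SEKI with inflation}
An ensemble $X$ has mean $\bar x$, deviations $E=(e^{(j)})_j$ with $e^{(j)}=x^{(j)}-\bar x$, and covariance $C=C(X)=\frac1J\sum_je^{(j)}(e^{(j)})^\top$. We measure its error by the convex function
\[
\cE(X):=\frac1J\sum_{j=1}^J\Phi_R(x^{(j)})-\Phi_*\ \ge\ \Phi_R(\bar x)-\Phi_* .
\]
Note that $g\in\partial\cE(X)$ means $g^{(j)}\in\partial\Phi_R(x^{(j)})$ for all $j$. Let $\Omega:=\{X:C(X)\succ0\}$. We call $X$ \emph{admissible} if $X\in\Omega$ and $\cE(X)<\infty$. As in \cite{W26}, this requires $J\ge d+1$.

An \emph{inflation schedule} is a non-increasing $C^1$ function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(t)\to0$. We study the flow
\begin{equation}\label{eq:flow}
\dot X=-C(X)\,g+\alpha(t)E,\qquad g\in\partial\cE(X).
\end{equation}
A solution is a locally absolutely continuous curve satisfying \eqref{eq:flow} for almost every $t$. The choice $\alpha\equiv0$ gives \eqref{eq:intro}. No adjoint is needed, because $CA^\top=\frac1J\sum_je^{(j)}(Ae^{(j)})^\top$.

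\subsection{Free energy and affine invariance}
For $X\in\Omega$ and $\alpha>0$ define the local norm, the log-volume and the free energy by
\[
|W|_X:=|C(X)^{-1/2}W|,\qquad V(X):=\tfrac12\log\det C(X),\qquad \cF_\alpha(X):=\frac{\cE(X)}{\alpha}-V(X).
\]
We have $|E|_X^2=d$ and $\nabla V=C^{-1}E$. Hence \eqref{eq:flow} reads $\dot X=-\alpha C(g/\alpha-\nabla V)$, a preconditioned subgradient flow of $\cF_\alpha$. Since $V(X)\le d\log|X|$ and $\cE$ grows at least linearly, $\inf\cF_\alpha>-\infty$.

The flow is equivariant under invertible affine changes of the variable $x$. Such changes preserve $\cE$ and $|\cdot|_X$ and shift $V$ by a constant. Any given ensemble in $\Omega$ may therefore be assumed \emph{normalized}, that is, to have mean $0$ and covariance $I$. A normalized ensemble $U=(u^{(j)})_j$ satisfies $\nabla V(U)=U$, $|U|^2=d$ and
\begin{equation}\label{eq:iso}
\frac1J\sum_{j=1}^J\langle u^{(j)},z\rangle^2=\|z\|^2,\qquad \max_j|\langle u^{(j)},z\rangle|\le\sqrt J\,\|z\|\qquad(z\in\R^d).
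\end{equation}

\section{Well-posedness of the particle-wise flow}\label{sec:wp}
We use the Yosida approximation, as in \cite{W26}. In place of an explicit formula for $C(t)$ we use that the boundary of $\Omega$ is infinitely far away in the local norm.

\begin{proposition}[Well-posedness]\label{prop:wp}
For every inflation schedule and every admissible $X_0$, the flow \eqref{eq:flow} has a unique solution on $[0,\infty)$ with $X(0)=X_0$. It is admissible at all times, and $\cE(X(t))$ is locally absolutely continuous with derivative $\langle g,\dot X\rangle$.
\end{proposition}

\begin{proof}
\step{1}{Existence}
Along any absolutely continuous curve in $\Omega$, the Cauchy--Schwarz inequality gives $|z^\top\dot Cz|\le2|\dot X|_X\,z^\top Cz$. Thus $\int|\dot X|_X\,\dd t\le\ell$ implies $e^{-2\ell}C(X_0)\preceq C\preceq e^{2\ell}C(X_0)$, and the curve stays in a compact subset of $\Omega$ determined by $X_0$ and $\ell$.

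Let $\cE_\tau$ be the Moreau envelope of $\cE$, so that $0\le\cE_\tau\le\cE$ and $\nabla\cE_\tau$ is Lipschitz. Let $X_\tau$ solve \eqref{eq:flow} with $g$ replaced by $g_\tau=\nabla\cE_\tau(X_\tau)$. As long as $X_\tau\in\Omega$,
\[
\frac{\dd}{\dd t}\cE_\tau(X_\tau)=-|C^{1/2}g_\tau|^2+\alpha\langle g_\tau,E\rangle\le-\frac12|C^{1/2}g_\tau|^2+\frac d2\alpha^2 .
\]
Hence $\int_0^T|C^{1/2}g_\tau|^2\,\dd t\le2\cE(X_0)+d\int_0^T\alpha^2\,\dd t$. Since $|\dot X_\tau|_{X_\tau}\le|C^{1/2}g_\tau|+\alpha\sqrt d$, all $X_\tau$ exist on $[0,T]$ and stay in one compact subset of $\Omega$. Moreover, $g_\tau$ and $\dot X_\tau$ are bounded in $L^2(0,T)$.

Along a sequence $\tau\to0$ we obtain $X_\tau\to X$ uniformly, and $\dot X_\tau\rightharpoonup\dot X$ and $g_\tau\rightharpoonup g$ in $L^2$. The limit satisfies $\dot X=-Cg+\alpha E$. We have $g_\tau\in\partial\cE(X_\tau-\tau g_\tau)$, and the graph of the maximal monotone operator induced by $\partial\cE$ on $L^2(0,T)$ is strongly--weakly closed \cite[Chapter~II]{Bre73}. Therefore $g\in\partial\cE(X)$ almost everywhere. By \cite[Lemme~3.3]{Bre73}, if $X\in H^1(0,T)$ has a selection $g\in\partial\cE(X)$ in $L^2(0,T)$, then $\cE(X)$ is absolutely continuous on $[0,T]$ with derivative $\langle g,\dot X\rangle$.

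\step{2}{Uniqueness}
Let $\tilde X$ be another solution, and consider an interval $[0,T]$ on which it stays in $\Omega$. There $\tilde g=\tilde C^{-1}(\alpha\tilde E-\dot{\tilde X})$ is integrable. The difference $D=X-\tilde X$ satisfies $\dot D=-C(g-\tilde g)+(\tilde C-C)\tilde g+\alpha(E-\tilde E)$. Hence, for some constant $c$,
\[
\frac{\dd}{\dd t}|D|_X^2\le-2\langle g-\tilde g,D\rangle+c\,\bigl(|\tilde g|+\alpha+|\dot X|\bigr)|D|_X^2 .
\]
The first term is non-positive by monotonicity, so $D=0$ by Gronwall's lemma. By continuity, $\tilde X$ never leaves $\Omega$ and equals $X$ at all times.
\end{proof}

\section{Convergence of the flow: a sharp inflation criterion}\label{sec:criterion}
The following theorem is our main result.

\begin{theorem}[Sharp inflation criterion]\label{thm:main}
There is an absolute constant $J_0$ such that the following holds for every inflation schedule $\alpha$.
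\begin{enumerate}
\item[(i)] Suppose that $\int_0^\infty\alpha^2\,\dd t=\infty$. Then $\cE(X(t))\to0$ for every problem satisfying Assumption~\ref{ass} and every admissible $X_0$. If $\alpha(t)=\alpha_0(1+t)^{-\vartheta}$ with $\alpha_0>0$ and $0<\vartheta\le\frac12$, then $\cE(X(t))=\cO(t^{-\vartheta}\log t)$.
\item[(ii)] Suppose that $\int_0^\infty\alpha^2\,\dd t<\infty$. Let $d\ge2$ and $J\ge\max(J_0,d+1)$. Let $A=I$, $\Gamma=\gamma I$ and $y=(1,1,0,\dots,0)$, and let $R$ be the indicator function of
\[
\cK=\{x\in\R^d:x_2\ge x_1^2/2\}.
\]
Then for all sufficiently small $\gamma>0$ there is an admissible $X_0$ for which all particles converge to one point of $\partial\cK$, although the unique minimizer $y$ is an interior point of $\cK$.
\end{enumerate}
\end{theorem}

The proof has three ingredients.
\begin{itemize}
\item Lemmas~\ref{lem:direction} and~\ref{lem:certificate} show that an ensemble which moves slowly in the local norm is nearly optimal and not too small. The constants depend only on $d$ and $J$.
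\item A Lyapunov function shows that such slow moments recur if $\alpha$ is not square integrable.
\item For (ii), the flow reduces to a low-dimensional system for three groups of particles, and this system has an explicit trapping region.
\end{itemize}

\begin{remark}
If $J=d+1$, any two ensembles in $\Omega$ are affine images of each other. For $J=d+1\ge J_0$ and square integrable $\alpha$, it follows that every initial ensemble in $\Omega$ fails on some affine image of the problem in (ii).
\end{remark}

\subsection{A descent direction for the free energy}
Fix $\alpha>0$ and a normalized admissible ensemble $U$. Linearizing $V$ at $U$ in $\cF_\alpha-\cF_\alpha(U)$ gives the convex function
\begin{equation}\label{eq:L}
L(Y):=\frac{\cE(Y)-\cE(U)}{\alpha}-\langle U,Y-U\rangle .
\end{equation}
To decrease $L$ we move all particles towards a good point $z$, and we move those on the side facing $z$ twice as fast. This lowers the objective and, if $z$ is far away, also stretches the ensemble.

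\begin{lemma}[Descent direction]\label{lem:direction}
Let $z\in\dom R$ and $\zeta=(\Phi_R(z)-\Phi_*)/\alpha$. There is $Z$ with $1\le|Z|\le2(\sqrt d+\|z\|)$ such that
\[
L(U+\epsilon Z)\le-\epsilon\Bigl(\frac{\cE(U)}\alpha+\frac{\|z\|}{2\sqrt J}-2d-2\zeta\Bigr)\qquad\text{for }0\le\epsilon\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $Z$ have the components $\omega_j(z-u^{(j)})$, where $\omega_j=2$ if $\langle u^{(j)},z\rangle>0$ and $\omega_j=1$ otherwise. The bounds on $|Z|$ follow from $\frac1J\sum_j\|z-u^{(j)}\|^2=d+\|z\|^2$. Since $\epsilon\omega_j\le1$, convexity gives
\[
\Phi_R\bigl(u^{(j)}+\epsilon\omega_j(z-u^{(j)})\bigr)-\Phi_R(u^{(j)})\le\epsilon\omega_j\bigl(\Phi_R(z)-\Phi_R(u^{(j)})\bigr)\le2\epsilon\alpha\zeta-\epsilon\bigl(\Phi_R(u^{(j)})-\Phi_*\bigr).
\]
Thus $\cE(U+\epsilon Z)-\cE(U)\le\epsilon(2\alpha\zeta-\cE(U))$. The numbers $\langle u^{(j)},z\rangle$ sum to zero, so by \eqref{eq:iso}
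\[
\frac1J\sum_j\omega_j\langle u^{(j)},z\rangle=\frac1{2J}\sum_j|\langle u^{(j)},z\rangle|\ge\frac{\|z\|}{2\sqrt J}.
\]
Hence $\langle U,Z\rangle\ge\|z\|/(2\sqrt J)-2d$. Inserting both bounds into \eqref{eq:L} proves the claim.
\end{proof}

\begin{lemma}[Slow ensembles are nearly optimal]\label{lem:certificate}
Let $X$ be admissible, $\alpha>0$ and $g\in\partial\cE(X)$. If $|{-Cg}+\alpha E|_X\le\alpha/(8\sqrt J)$, then for all $z\in\dom R$
\[
\frac{\cE(X)}\alpha+\frac{\|z-\bar x\|_C}{4\sqrt J}\le2d+\frac14+2\,\frac{\Phi_R(z)-\Phi_*}{\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume that $X=U$ is normalized. Then $g/\alpha-U$ is a subgradient of $L$ at $U$ with norm at most $1/(8\sqrt J)$. Using $d\le J$, we obtain
\[
L(U+\epsilon Z)\ge-\frac{\epsilon|Z|}{8\sqrt J}\ge-\epsilon\Bigl(\frac14+\frac{\|z\|}{4\sqrt J}\Bigr).
\]
The claim follows by comparison with Lemma~\ref{lem:direction}.
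\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\,(i)}
\begin{proof}
The schedule is positive, since it is non-increasing and not square integrable. Let $\alpha_0=\alpha(0)$ and $\cH:=\cF_{2\alpha_0}-\inf\cF_{2\alpha_0}\ge0$. Write $\cE_0=\cE(X_0)$ and $\cH_0=\cH(X_0)$.

\step{1}{A Lyapunov function}
Define $\beta(t)$ by $1/\beta=1/\alpha-1/(2\alpha_0)$. Then $\beta$ is non-increasing and $\alpha\le\beta\le2\alpha$. Put $\Psi(t):=\cE(X(t))+\beta(t)\cH(X(t))$. By Proposition~\ref{prop:wp}, for almost every $t$,
\begin{equation}\label{eq:lyap}
\dot\Psi=\dot\beta\,\cH+\beta\,\langle g/\alpha-\nabla V,\dot X\rangle=\dot\beta\,\cH-\frac\beta\alpha|\dot X|_X^2\le-|\dot X|_X^2 .
\end{equation}

\step{2}{The value of $\Psi$ at a slow moment}
Consider a time at which \eqref{eq:flow} holds and $|\dot X|_X\le\alpha/(8\sqrt J)$. Lemma~\ref{lem:certificate} with $z=x_*$ gives $\cE(X)\le3d\alpha$.

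Next let $\lambda=\alpha/(\alpha+J\cE_0)$ and $z^{(j)}=x_*+\lambda(x_0^{(j)}-x_*)$. By convexity, $\Phi_R(z^{(j)})-\Phi_*\le\lambda J\cE_0\le\alpha$. The same lemma therefore gives $\|z^{(j)}-\bar x\|_C\le17d\sqrt J$. The points $z^{(j)}$ have covariance $\lambda^2C(X_0)$, so
\[
\lambda^2\tr\bigl(C^{-1}C(X_0)\bigr)\le289\,d^2J .
\]
The inequality of arithmetic and geometric means yields $V(X_0)-V(X)\le d\log(17J/\lambda)$. Hence $\cH(X)\le\cH_0+\frac32d+d\log(17J/\lambda)$, and
\[
\Psi\le\varphi(\alpha):=2\alpha\Bigl(3d+\cH_0+d\log\bigl(17J(1+J\cE_0/\alpha)\bigr)\Bigr).
\]
The function $\varphi$ is increasing, and $\varphi(\alpha)\to0$ as $\alpha\to0$.

\step{3}{Slow moments recur}
If $\int_s^t\alpha^2>64J\,\Psi(s)$, then $(s,t)$ contains a slow moment. Otherwise \eqref{eq:lyap} would give $\Psi(t)<0$. Since $\Psi$ and $\alpha$ are non-increasing, we conclude that
\[
\int_s^t\alpha^2>64J\,\Psi(s)\quad\Longrightarrow\quad\cE(X(t))\le\Psi(t)\le\varphi(\alpha(s)).
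\]
For each $s$ the premise holds for all large $t$. Hence $\Psi(t)\to0$. For $\alpha=\alpha_0(1+t)^{-\vartheta}$ with $\vartheta\le\frac12$, the integral $\int_{t/2}^t\alpha^2$ stays bounded away from zero as $t\to\infty$. We may then take $s=t/2$ for large $t$, which gives the rate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}\,(ii)}
\begin{proof}
Since $\partial R$ is a cone at every point of $\cK$, the curve $t\mapsto X(\gamma t)$ solves the flow with $\Gamma=I$ and schedule $\gamma\alpha(\gamma t)$. This schedule has initial value $\gamma\alpha(0)$ and squared integral $\gamma\int\alpha^2$. We may thus assume that $\Gamma=I$ and that $\alpha(0)$ and $\int\alpha^2$ are as small as we wish. Steps 1--4 treat $d=2$, with points written as $(u,v)$.

\step{1}{Three groups of particles}
Let $p=1/J$ and $q=\lfloor\sqrt J\rfloor/J$. We place fractions $p$, $1-p-q$ and $q$ of the particles at three points $z_i=(u_i,v_i)$ with $u_1<u_2<u_3$. The point $z_1$ will lie in the interior of $\cK$, and $z_2,z_3$ on the parabola $v=u^2/2$. They move according to
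\begin{equation}\label{eq:three}
\dot z_i=C\bigl(y-z_i+\mu_i(-u_i,1)\bigr)+\alpha(z_i-\bar z).
\end{equation}
Here $\mu_1=0$, and $\mu_2,\mu_3$ are determined by the tangency conditions $\dot v_i=u_i\dot u_i$. This gives a solution of \eqref{eq:flow} as long as $z_1\in\cK$ and $\mu_2,\mu_3\ge0$.

Write $C_{11}=s^2$, $C_{12}=ms^2$ and $C_{22}=m^2s^2+\sigma^2$, and set
\[
\xi_i=u_i-m,\qquad\eta_i=v_i-\bar v-m(u_i-\bar u),\qquad f_i=1-u_i+m(1-v_i).
\]
Then \eqref{eq:three} is equivalent to
\begin{equation}\label{eq:uv}
\dot u_i=s^2(f_i-\mu_i\xi_i)+\alpha(u_i-\bar u),\qquad\dot v_i-m\dot u_i=\sigma^2(1-v_i+\mu_i)+\alpha\eta_i ,
\end{equation}
and tangency gives
\begin{equation}\label{eq:mu}
\mu_i=\frac{s^2\xi_if_i+\alpha\xi_i(u_i-\bar u)-\alpha\eta_i-\sigma^2(1-v_i)}{\sigma^2+s^2\xi_i^2},\qquad i=2,3 .
\end{equation}
We describe the configuration by $u_2$ and
\[
w=u_2-u_1,\qquad\Delta=u_3-u_2,\qquad H=v_1-\tfrac12(u_2+u_3)u_1+\tfrac12u_2u_3 .
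\]
Thus $H$ is the height of $z_1$ above the line through $z_2$ and $z_3$. For $w,\Delta,H>0$ the ensemble lies in $\Omega$, and \eqref{eq:three} is an ordinary differential equation with a $C^1$ right-hand side. With $k:=pH(\bar u-u_1)/s^2$, direct computation gives
\begin{equation}\label{eq:exact}
\begin{aligned}
\bar u&=u_2+q\Delta-pw, & s^2&=q\Delta^2+pw^2-(q\Delta-pw)^2,\\
m&=\tfrac12(u_2+u_3)-k, & \sigma^2&=p(1-p)H^2-k^2s^2,\\
\eta_i&=H(\delta_{i1}-p)+k(u_i-\bar u),\quad & \xi_2&=k-\tfrac12\Delta,\qquad\xi_3=k+\tfrac12\Delta .
\end{aligned}
\end{equation}
Differentiating $H$ and using \eqref{eq:uv} for $i=1$ gives
\begin{equation}\label{eq:Hdot}
\dot H=\sigma^2(1-v_1)+\alpha\eta_1-k\dot u_1+\tfrac12(w+\Delta)\dot u_2+\tfrac12w\,\dot u_3 .
\end{equation}

\step{2}{The reduced dynamics}
Introduce the shape variables
\[
b=\frac{q\Delta^2}{pH},\qquad a=\frac{b\Delta}{2w},\qquad\theta=\frac\alpha{pw},
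\]
and the compact set
\[
\cQ=\Bigl\{(a,b,\theta):\ \tfrac1{20}\le b\le\tfrac9{20},\quad\tfrac1{10}\le\tfrac ab\le14,\quad a\le\tfrac9{10},\quad0\le\tfrac\theta b\le\tfrac83\Bigr\}.
\]
In this step we consider states with
\begin{equation}\label{eq:region}
(a,b,\theta)\in\cQ,\qquad0<w\le\varepsilon,\qquad|u_2|\le\varepsilon,
\end{equation}
where $J$ is large and $\varepsilon$ is small depending on $J$. We write $o(1)$ for quantities bounded by $cJ^{-1/2}+c_J\varepsilon$ on all such states, with $c$ absolute and $c_J$ depending only on $J$. We write $F\simeq G$ for $F=G(1+o(1))$. The constants in $\cO$ and $\asymp$ are absolute.

On $\cQ$ we have $w/5\le\Delta\le28w$ and $\alpha=\cO(pw)$. Since $q\asymp p/q\asymp J^{-1/2}$, we also have $H\asymp\sqrt J\,w^2$. In particular $H>w(w+\Delta)/2$, which says that $z_1$ is an interior point of $\cK$. From \eqref{eq:exact} we read off, in this order,
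\[
s^2\simeq q\Delta^2=pHb,\qquad k\simeq\frac wb,\qquad\sigma^2\simeq pH^2\asymp w^4,\qquad\xi_2\simeq\frac{(1-a)w}b,\qquad\xi_3\simeq\frac{(1+a)w}b .
\]
The relation for $\xi_2$ uses $a\le\frac9{10}$. Furthermore, $\eta_1\simeq H$, $\eta_2,\eta_3=\cO(w^2)$, $f_i\simeq1$ and $|f_i-f_j|\le c_Jw$.

In the numerator of \eqref{eq:mu}, the first term is $\asymp qw^3$, the next two are $\cO(pw^3)$, and the last is $\cO(w^4)$. In the denominator, $s^2\xi_i^2=\cO(qw^4)$. Hence $\mu_i\simeq s^2\xi_i/\sigma^2>0$ for $i=2,3$, and
\[
s^2\mu_2\xi_2\simeq pw^2(1-a)^2,\qquad s^2\mu_3\xi_3\simeq pw^2(1+a)^2 .
\]
It follows from \eqref{eq:uv} that $\dot u_i\simeq s^2$ for all $i$.

Let a prime denote $\frac1{pw}\frac{\dd}{\dd t}$. Taking differences in \eqref{eq:uv}, where $s^2(f_i-f_j)=pw^2\,o(1)$, and dividing \eqref{eq:Hdot} by $pwH$, we find
\begin{equation}\label{eq:reduced}
\begin{aligned}
(\log w)'&=\theta-(1-a)^2+o(1),\\
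(\log\Delta)'&=\theta-2b+o(1),\\
(\log H)'&=\theta-1+a+b+o(1).
\end{aligned}
\end{equation}
Consequently,
\begin{align*}
(\log b)'&=\theta+1-a-5b+o(1), & (\log\tfrac ab)'&=(1-a)^2-2b+o(1),\\
(\log a)'&=\theta+(1-a)(2-a)-7b+o(1), & (\log\tfrac\theta b)'&\le5b-2\theta-a(1-a)+o(1).
\end{align*}
The last relation holds when $\theta>0$ and uses $\dot\alpha\le0$.

\step{3}{The trapping region}
Up to the terms $o(1)$, these expressions obey the following bounds on the faces of $\cQ$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{face}&\text{inequalities used}&\text{bound}\\\hline
b=\frac1{20}&a\le0.7,\ \theta\ge0&(\log b)'\ge0.05\\
b=\frac9{20}&a\ge0,\ \theta\le1.2&(\log b)'\le-0.05\\
\frac ab=\frac1{10}&a\le0.045,\ b\le0.45&(\log\frac ab)'\ge0.01\\
\frac ab=14&0.7\le a\le0.9,\ b\ge0.05&(\log\frac ab)'\le-0.01\\
a=\frac9{10}&b\ge\frac9{140},\ \theta\le\frac83b&(\log a)'\le-0.1\\
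\frac\theta b=\frac83&0\le a\le1,\ b\ge0.05&(\log\frac\theta b)'\le-\frac1{60}
\end{array}
\]
Choose $J_0$, and then $\varepsilon$ for each $J\ge J_0$, so that all terms $o(1)$ above are less than $1/200$ in absolute value. These choices do not depend on $\alpha$. The motion then points strictly inwards on all six faces, while $\theta\ge0$ holds by definition. So $(a,b,\theta)$ cannot leave $\cQ$ as long as $0<w\le\varepsilon$ and $|u_2|\le\varepsilon$.

\step{4}{The distance travelled}
Start from $u_2=0$, $w=w_0$ and $a=b=\frac14$, and assume $\alpha(0)\le pw_0/2$, so that $(a,b,\theta)\in\cQ$. As long as \eqref{eq:region} holds, \eqref{eq:reduced} and Young's inequality give
\[
-2pw^2\le\dot w\le\alpha w-\frac{pw^2}{200}\le\frac{100\,\alpha^2}p-\frac{pw^2}{400}.
\]
By the left inequality, $w$ does not vanish in finite time. By the right one,
\[
w(t)+\frac p{400}\int_0^tw^2\le w_0+\frac{100}p\int_0^\infty\alpha^2 .
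\]
Moreover, $|\dot u_2|\le2q\Delta^2\le1568\,w^2$. Take first $w_0$, and then $\alpha(0)$ and $\int\alpha^2$, sufficiently small. Then $w\le\varepsilon/2$ and $|u_2|\le\varepsilon/2$ as long as \eqref{eq:region} holds. Hence the solution of \eqref{eq:three} is global and satisfies \eqref{eq:region} forever. By Step 2 and Proposition~\ref{prop:wp}, it is the solution of \eqref{eq:flow}.

Since $w\in L^2$ and $\dot w$ is bounded, $w\to0$, and with it $\Delta\to0$ and $H\to0$. Since $\dot u_2\in L^1$, all particles converge to one point of the parabola.

\step{5}{Higher dimensions}
For $d>2$, choose the remaining coordinates $\tilde x^{(j)}\in\R^{d-2}$ so that they sum to zero in each of the three groups and have covariance $I$. This is possible because $J-3\ge d-2$. Let them evolve as $\rho(t)\tilde x^{(j)}$, where $\dot\rho=(\alpha-\rho^2)\rho$ and $\rho(0)=1$. They are uncorrelated with the first two coordinates, so $C$ is block diagonal and the combined curve solves \eqref{eq:flow}. Finally, $\rho\to0$ because $\alpha\to0$.
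\end{proof}

\section{Premature collapse under $\ell_1$ and total variation penalties}\label{sec:tv}
The initial ensembles used above are not generic. Without inflation, failure is stable under perturbations, and it occurs for a sum of the two penalties used in the experiments of \cite{W26}. Let $\one=(1,1,1,1)$, and let
\[
\mathrm{TV}(x)=|x_1-x_2|+|x_2-x_3|+|x_3-x_4|+|x_4-x_1|
\]
be the total variation of a $2\times2$ image with cyclically numbered pixels.

\begin{theorem}[Stable premature collapse]\label{thm:tv}
Let $d=4$, $J=5$, $A=\Gamma=I$, $y=-8\cdot\one$ and $R=7\|\cdot\|_1+\mathrm{TV}$. The unique minimizer of $\Phi_R$ is $-\one$. There is a non-empty open set of initial ensembles for which all particles of \eqref{eq:intro} converge to $0$.
\end{theorem}

In particular, independent non-degenerate Gaussian initial particles fail with positive probability.

\begin{proof}
The point $-\one$ is the minimizer because $y+\one=-7\cdot\one\in\partial R(-\one)$.

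\step{1}{Sliding motion}
Let $\mathbf e_k$ be the unit vectors of $\R^4$. Let $\cM$ be the subspace of ensembles $(r_1\mathbf e_1,\dots,r_4\mathbf e_4,w\one)$, and let $P$ be the orthogonal projection onto $\cM^\perp$. Near the points of $\cM$ with $r_k,w>0$ we have $\cE(X)=\psi(X)+\phi(PX)$. Here $\psi$ is a fixed quadratic polynomial, and $\phi$ collects the absolute values that vanish on $\cM$. It is a norm on $\cM^\perp$. The flow reads $\dot X=-C(\nabla\psi+\zeta)$ with $\zeta\in\partial\phi(PX)\subset\cM^\perp$. Hence
\begin{equation}\label{eq:normal}
P\dot X=-Q\,(\zeta-\zeta_*),\qquad Q:=PC|_{\cM^\perp}\succ0,\qquad\zeta_*(X):=-Q^{-1}PC\nabla\psi .
\end{equation}
The choice $\zeta=\zeta_*$ defines an ordinary differential equation on $\cM$. Its solutions solve \eqref{eq:intro} as long as $\zeta_*\in\partial\phi(0)$.

We have $\Phi_R(r\mathbf e_k)=\Phi_R(0)+17r+r^2/2$ and $\Phi_R(w\one)=\Phi_R(0)+60w+2w^2$ for $r,w>0$. Testing $C^{-1}\dot X=-\nabla\psi-\zeta_*$ against $\cM$ therefore gives
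\[
\dot r_k=-\frac{17+r_k}{\|\mathbf e_k\|_C^2},\qquad\dot w=-\frac{60+4w}{\|\one\|_C^2}.
\]
Put $s_k=w/r_k$ and $S=\sum_ks_k$, and assume $S>1$. Since $J=d+1$, a vector $z=\sum_j\lambda_jx^{(j)}$ with $\sum_j\lambda_j=0$ satisfies $\|z\|_C^2=J\sum_j\lambda_j^2$. For $z=r_k\mathbf e_k$ the coefficients are $\lambda_l=\delta_{kl}-s_l/(S-1)$ for $l\le4$ and $\lambda_5=1/(S-1)$. By polarization,
\[
r_kr_l\,(C^{-1})_{kl}=5M_{kl},\qquad M_{kl}:=\delta_{kl}-\frac{s_k+s_l}{S-1}+\frac{1+\|s\|^2}{(S-1)^2}.
\]
Hence $w^2\|\one\|_C^2=5M_0$ with $M_0:=s^\top Ms=(S^2+\|s\|^2)/(S-1)^2$. With a prime denoting $\frac5w\frac{\dd}{\dd t}$, the sliding motion is
\begin{equation}\label{eq:slide}
w'=-\frac{60+4w}{M_0}\,w,\qquad(\log s_k)'=\frac{17+w/s_k}{s_kM_{kk}}-\frac{60+4w}{M_0}.
\end{equation}

\step{2}{A stable collapsing shape}
At $s^*=\frac34\one$ we have $M_{kl}=\delta_{kl}+\frac1{16}$ and $M_0=\frac{45}{16}$. For $w=0$ both fractions in the second equation equal $\frac{64}3$, so $(s^*,0)$ is an equilibrium of \eqref{eq:slide}. The Jacobian is block triangular, with eigenvalue $-\frac{64}3$ for $w$.

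By permutation symmetry, the block for $s$ acts as a scalar on each of $\one^\perp$ and $\R\one$. Along $\one^\perp$, the quantities $S$ and $\|s\|^2$ are constant to first order, and $s_kM_{kk}$ has derivative $\frac{17}{16}-\frac34>0$ with respect to $s_k$. So the first scalar is negative. For $s=\varsigma\one$ and $w=0$, the right-hand side of the second equation is
\[
\frac{(4\varsigma-1)^2}{\varsigma^2}\Bigl(\frac{17\varsigma}{12\varsigma^2-6\varsigma+2}-3\Bigr).
\]
The bracket vanishes at $\varsigma=\frac34$, and its derivative there has the sign of $2-12\varsigma^2<0$. Hence the equilibrium is asymptotically stable.

\step{3}{The sliding motion solves the inclusion}
The vector $g=\nabla\psi+\zeta_*=-C^{-1}\dot X$ is a continuous function of $(s,w)$ up to $w=0$, and so is $\zeta_*$. At $(s^*,0)$ we obtain $g^{(5)}=15\cdot\one=8\cdot\one+7\cdot\one$ and
\begin{align*}
g^{(1)}=(17,1,1,1)&=8\cdot\one+7\mathbf e_1+(2,-1,0,-1)\\
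&\quad-\tfrac{19}{21}\cdot7(\mathbf e_2+\mathbf e_3+\mathbf e_4)+\tfrac13(\mathbf e_2-\mathbf e_3)+\tfrac13(\mathbf e_4-\mathbf e_3).
\end{align*}
The vectors $g^{(2)},g^{(3)},g^{(4)}$ are cyclic shifts of $g^{(1)}$. The first line is the contribution of $\nabla\psi$. The multipliers of the vanishing absolute values are thus $0$, $-\frac{19}{21}$ and $\frac13$, which all lie in $(-1,1)$. So $\zeta_*$ lies in the interior of $\partial\phi(0)$ for all $(s,w)$ near $(s^*,0)$.

Together with Step 2, this gives an open neighborhood $\mathcal N$ of $(s^*,0)$ with the following property. Every sliding motion that starts in $\mathcal N$ with $w>0$ solves \eqref{eq:intro} for all $t\ge0$ and converges to $0$.

\step{4}{Nearby solutions reach $\cM$}
Fix $X^\circ\in\cM$ with coordinates in $\mathcal N$, with $w>0$ and with $\zeta_*(X^\circ)$ in the interior of $\partial\phi(0)$. There is $c>0$ such that, for $X$ near $X^\circ$ and $\zeta\in\partial\phi(PX)$,
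\[
\langle\zeta-\zeta_*(X),PX\rangle=\phi(PX)-\langle\zeta_*(X),PX\rangle\ge c\,|PX| .
\]
Velocities are bounded near $X^\circ$. By \eqref{eq:normal}, the function $n=\langle PX,Q^{-1}PX\rangle$ therefore satisfies
\[
\dot n\le-2c\,|PX|+\cO(|PX|^2)\le-c'\sqrt n
\]
in a smaller neighborhood, for some $c'>0$. A solution that starts close to $X^\circ$ thus reaches $\cM$ within time $\cO(|X_0-X^\circ|)$. If $|X_0-X^\circ|$ is small enough, it does so at a point with coordinates in $\mathcal N$. By uniqueness it follows the sliding motion from then on.
\end{proof}

\section{Discrete time: linear convergence with adaptive inflation}\label{sec:discrete}
Theorem~\ref{thm:main} limits schedules that are fixed in advance. Lemma~\ref{lem:certificate} suggests a way around this limit: keep $\alpha$ constant while the free energy decreases, and halve it when progress stalls.

\subsection{The scheme}
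For $X\in\Omega$ and $\alpha>0$ consider the explicit step
\begin{equation}\label{eq:step}
X^+=X+h\,\frac W{|W|_X},\qquad W=-Cg+\alpha E,
\end{equation}
where $g\in\partial\cE(X)$ is arbitrary, and $X^+=X$ if $W=0$. For $h<1$ we have $X^+\in\Omega$.

If $R$ encodes constraints, $\partial\cE(X)$ may be empty. Then $X$ is not an interior point of $\dom\cE$, so there is $\nu\neq0$ with $\langle\nu,X-Y\rangle\ge0$ for all $Y\in\dom\cE$. In this case we use $W=-C\nu$ in \eqref{eq:step}.

The normalization is a variant of the step size rule of Kovachki and Stuart \cite{KS19}. It requires neither an adjoint nor a matrix inversion. Indeed, with $D_{ij}=\langle e^{(i)},g^{(j)}\rangle$,
\[
|W|_X^2=\frac1{J^2}\sum_{i,j}D_{ij}^2-\frac{2\alpha}J\sum_jD_{jj}+\alpha^2d,
\]
and the misfit contributes $\langle Ae^{(i)},\Gamma^{-1}(Ax^{(j)}-y)\rangle$ to $D_{ij}$. Algorithm~\ref{alg} uses the parameters
\begin{equation}\label{eq:param}
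\Lambda=64\,dJ^{3/2},\qquad h=\frac1{96\Lambda^2},\qquad N=20\Lambda^2,\qquad\delta=\frac1{768\Lambda\sqrt J}.
\end{equation}
It only compares values of $\cF_\alpha$, so $\Phi_*$ need not be known.

\begin{algorithm}[htb]
\caption{Particle-wise SEKI with adaptive inflation}\label{alg}
\begin{algorithmic}[1]
\Require admissible ensemble $X_0$, initial inflation $\alpha_0>0$
\State $X\gets X_0$, $\alpha\gets\alpha_0$, $n\gets0$
\Loop
\State starting from $X$, take up to $N$ steps \eqref{eq:step}, until an iterate $X'$ has $\cF_\alpha(X')\le\cF_\alpha(X)-\delta$
\If{such an iterate was found}
\State $X\gets X'$
\Else
\State output $\widehat X_n:=X$, and set $\alpha\gets\alpha/2$, $n\gets n+1$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
\begin{theorem}[Linear convergence]\label{thm:discrete}
Let Assumption~\ref{ass} hold, and let $\mathcal D_0=\cF_{\alpha_0}(X_0)-\inf\cF_{\alpha_0}$. For every $n\ge0$ and any choice of subgradients, Algorithm~\ref{alg} produces an admissible ensemble $\widehat X_n$ with
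\[
\cE(\widehat X_n)\le3d\,\alpha_0\,2^{-n}
\]
after at most
\[
N\Bigl(n+1+\frac{\mathcal D_0+3dn}\delta\Bigr)\le c\,d^3J^5\,(1+\mathcal D_0+dn)
\]
steps, where $c$ is an absolute constant.
\end{theorem}

\begin{remark}
The problem enters only through the additive term $\mathcal D_0$, and this term depends only logarithmically on the geometry. Suppose that $\alpha_0\ge\cE(X_0)$ and that $\|x-x_*\|_{C(X_0)}\le\rho$ whenever $\Phi_R(x)\le\Phi_*+\alpha_0$. By convexity, each particle of any ensemble $X$ is within distance $\rho(1+J\cE(X)/\alpha_0)$ of $x_*$ in this norm. Hence
\[
V(X)-V(X_0)\le d\log\bigl(\rho(1+J\cE(X)/\alpha_0)\bigr)\le d\log(dJ\rho)+\cE(X)/\alpha_0,
\]
and therefore $\mathcal D_0\le1+d\log(dJ\rho)$.
\end{remark}

Subgradient steps need not decrease $\cF_\alpha$, and no Lipschitz constant is available. We show instead that a suboptimal ensemble has a whole ball of better ensembles nearby, whose radius depends only on $d$ and $J$. Normalized steps then approach this ball.

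\begin{proposition}[Progress in one round]\label{prop:round}
Let $U$ be admissible with $\cE(U)\ge3d\alpha$. Then one of the first $N$ iterates of \eqref{eq:step} started from $U$ satisfies $\cF_\alpha\le\cF_\alpha(U)-\delta$.
\end{proposition}

\begin{proof}
The step is affine equivariant, so we may assume that $U$ is normalized. Let $L$ be given by \eqref{eq:L}. Put $\ell=1/(48\Lambda)$, $\varrho=\ell/\Lambda$ and $\tau=\delta/(2d)$. By \eqref{eq:param},
\[
4\delta=\frac\ell{4\sqrt J},\qquad\varrho=\frac\tau{2J}=48\ell^2=2h,\qquad40\ell^2<\delta,\qquad4\ell\le\frac1{100}.
\]

\step{1}{A ball of better ensembles}
Apply Lemma~\ref{lem:direction} with $z=x_*$. Since $\cE(U)\ge3d\alpha$, the bracket there is at least $d+\|x_*\|/(2\sqrt J)\ge|Z|/(4\sqrt J)$. Hence $Y_1=U+\ell Z/|Z|$ satisfies $L(Y_1)\le-4\delta$.

For $\|z\|\le J^{-1/2}$, the weights $(1+\langle u^{(j)},z\rangle)/J$ are non-negative by \eqref{eq:iso}. They sum to one, and the corresponding convex combination of the $u^{(j)}$ is $z$. Therefore
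\[
\Phi_R(z)-\Phi_*\le\cE(U)+\langle z,\chi\rangle,\qquad\chi:=\frac1J\sum_j\Phi_R(u^{(j)})\,u^{(j)} .
\]
The set $\{\|z\|\le J^{-1/2},\ \langle z,\chi\rangle\le0\}$ contains a ball of radius $1/(2\sqrt J)$, with center $z_0$ say. Let $Y_2=(z_0,\dots,z_0)$. If $|Y_2'-Y_2|\le1/(2J)$, then all particles of $Y_2'$ lie in this ball. Hence $\cE(Y_2')\le\cE(U)$ and $L(Y_2')\le|U|^2+|U||Y_2'|\le2d$.

Set $Y=(1-\tau)Y_1+\tau Y_2$. Then $|Y-U|\le\ell+\tau(\sqrt d+1)\le2\ell$, and by convexity of $L$,
\begin{equation}\label{eq:ball}
L(Y')\le-4\delta(1-\tau)+2d\tau\le-2\delta\qquad\text{whenever }|Y'-Y|\le\varrho .
\end{equation}

\step{2}{Local bounds}
On the ball $|X-U|\le4\ell$, the eigenvalues of $C^{1/2}$ lie in $[1-4\ell,1+4\ell]$, and so $\|C-I\|\le12\ell$. To bound the Hessian of $V$ at $X$ in a direction $T=(t^{(j)})_j$, pass to coordinates in which $C(X)=I$. There
\[
\nabla^2V(X)[T,T]=\tr C(T)-\tfrac12\|B+B^\top\|_F^2,\qquad B=\frac1J\sum_jt^{(j)}(e^{(j)})^\top,
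\]
and $\|B\|_F^2\le\tr C(T)$ by Bessel's inequality. Hence $|\nabla^2V(X)[T,T]|\le|T|_X^2$. In the original coordinates this is at most $2|T|^2$. So $\nabla V$ is $2$-Lipschitz on the ball.

\step{3}{Unsuccessful iterates approach $Y$}
Let $|X-Y|\le2\ell$ and $\cF_\alpha(X)>\cF_\alpha(U)-\delta$. Then $|X-U|\le4\ell$. Write the direction in \eqref{eq:step} as $W=-C\nu$. We claim that
\begin{equation}\label{eq:sep}
\nu\ne0\qquad\text{and}\qquad\langle\nu,X-Y'\rangle\ge0\quad\text{whenever }|Y'-Y|\le\varrho .
\end{equation}
If $\partial\cE(X)$ is empty, this holds because $Y'\in\dom\cE$ by \eqref{eq:ball}. Otherwise $\nu=g-\alpha\nabla V(X)$. By Step 2,
\[
L(X)\ge\cF_\alpha(X)-\cF_\alpha(U)-16\ell^2,\qquad|\nabla V(X)-U|\le8\ell .
\]
Since $g/\alpha-U\in\partial L(X)$ and $|X-Y'|\le3\ell$, we obtain from \eqref{eq:ball}
\[
\alpha^{-1}\langle\nu,X-Y'\rangle\ge L(X)-L(Y')-24\ell^2\ge\delta-40\ell^2>0 .
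\]
This proves \eqref{eq:sep}. The choice $Y'=Y+\varrho\nu/|\nu|$ gives $\langle\nu,X-Y\rangle\ge\varrho|\nu|$. Therefore
\[
\langle C\nu,X-Y\rangle\ge(\varrho-24\ell^2)|\nu|=\tfrac12\varrho|\nu| .
\]
Step 2 also gives $|W|_X\le1.01|\nu|$ and $|W|\le1.01|W|_X$. Consequently,
\[
|X^+-Y|^2\le|X-Y|^2-\frac{h\varrho}{1.01}+1.01^2h^2<|X-Y|^2-\frac{\varrho^2}5 .
\]
If none of the first $N$ iterates were successful, this estimate would apply $N$ times, starting from $X=U$. The final squared distance would be less than $4\ell^2-N\varrho^2/5=0$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
The stored ensemble $X$ always has finite free energy, so it is admissible. The output $\widehat X_n$ is produced by an unsuccessful round with $\alpha=2^{-n}\alpha_0$. By Proposition~\ref{prop:round}, it satisfies $\cE(\widehat X_n)<3d\alpha$.

To count the rounds, follow the value $\cF_\alpha(X)$ with the current $\alpha$. A successful round lowers it by at least $\delta$. A halving raises it by $\cE(X)/\alpha<3d$. It never falls below $\inf\cF_{\alpha_0}$, because $\cE\ge0$ and $\alpha\le\alpha_0$. Hence at most $(\mathcal D_0+3dn)/\delta$ successful rounds precede the $(n+1)$-st unsuccessful one. Each round has at most $N$ steps.
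\end{proof}

\section{Conclusion}\label{sec:conclusion}
When every particle follows its own subgradient, the ensemble covariance adapts to the regularizer. This can stop the ensemble at a non-optimal point, even for strongly convex denoising problems. Among prescribed schedules, inflation prevents this in general exactly when $\int\alpha^2\,\dd t=\infty$. With adaptive inflation, the same mechanism gives a linear rate that is independent of the problem.

Our results have limits that suggest further work. They concern linear forward maps. The necessity of the criterion uses a curved constraint and special initial ensembles. We do not know the exact threshold for finite-valued regularizers, nor for almost every initial ensemble, although Theorem~\ref{thm:tv} shows that some inflation is needed in both cases. Finally, the parameters \eqref{eq:param} are chosen for the proof. The resulting polynomial is much worse than that of the ellipsoid method, and we have not tested the scheme numerically.

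\end{document}
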